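# A Direct Proof of Well-Posedness for Finite Horizon Abstractions of Coupled Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boskos and Dimarogonas studied finite horizon abstractions of forward complete multi-agent systems with locally Lipschitz couplings and additive inputs ranging over balls. They gave bounds on the cell sizes and the time step that make a discretization well posed, and identified each agent's successors as the cells meeting an explicit ball. We give a short, self-contained proof of this theorem, with the same saturated controller and the same constants. A single estimate shows that an explicit curve solves the saturated closed loop, and every conclusion is read from the curve's endpoint. No continuation argument or estimate of an unknown solution is needed, and equality is allowed in the bounds. An example shows that, for this controller and in terms of these constants, the bounds cannot be relaxed further without losing the description of the successors.

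## 1 Introduction

Discrete abstractions allow a planning problem for a continuous system to be solved on a graph and the solution to be executed by feedback. They have been constructed from controllers on simplices and rectangles [2], from approximate simulation relations [3], and, for networks, from models of the components under small-gain conditions [4]. For agents with additive inputs, Boskos and Dimarogonas developed a construction in which part of each input compensates for the motion of the neighbors. Its first versions use global bounds on the dynamics [5–7]. The finite horizon version, introduced in [8] and revised in [1], replaces these bounds by forward completeness.

Our subject is the main theorem of [1], "Well-Posed Discretizations: Sufficient Conditions" (Section 5.2 there). Its proof must deal with a circular dependence. The size of the control depends on the closed-loop trajectory, and that trajectory is known only while the control does not saturate. The argument in [1] has four stages:

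- It solves the unsaturated system (Lemma 2).
- It confines the unknown saturated solution and bounds the control in terms of that solution (Lemma 3).
- It rules out a first saturation time by continuity and strict inequalities (Proposition 1).
- It locates the target ball by a separate estimate and transfers the transitions between the two systems.

We are not aware of another proof of this theorem. The closest earlier results treat the input constraint differently. In [6] it is imposed throughout enlarged cells, and in [8] it is a clause of the transition condition, to be checked along the closed-loop trajectory.

This paper makes the following contributions. 1) We prove the full theorem by one verification. We estimate the control along a curve given by a formula, conclude that the curve solves the *saturated* equation, and apply uniqueness. The circular dependence never arises, and the inclusion of the target ball in the domain comes with the verification. 2) We use uniqueness in a similar way to give a short proof that the coupled system realizes the discrete paths. 3) We show by example that the discretization bound is sharp for the successor formula of this controller. Neither 2) nor 3) is used in 1).

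The framework, the controller, the explicit curve, and the bound on the control by an affine function of time all come from [1]; the curve already appears in [6]. Verifying a candidate solution and invoking uniqueness is a textbook device. What we add is the observation that the discretization bound alone places the candidate where the Lipschitz constants are valid, so that this device can replace the intermediate results of [1].

## 2 Preliminaries and Notation

Norms are Euclidean, $B(x;r)$ is the closed ball of center $x$ and radius $r\ge0$, and $B(r):=B(0;r)$. Sums of sets are Minkowski sums. The map $\mathrm{sat}_r$ is the nearest-point projection onto $B(r)$. It is $1$-Lipschitz and fixes every point of $B(r)$.

Each agent $i\in\mathcal N:=\{1,\dots,N\}$ has a set of neighbors $\mathcal N_i\subset\mathcal N\setminus\{i\}$, and $\bar{\mathcal N}_i:=\mathcal N_i\cup\{i\}$. We write $\mathbf x_j:=(x_\kappa)_{\kappa\in\mathcal N_i}$ for the neighbors' states. Empty sums are zero.

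The proofs use only the following standard fact [9, Appendix C.3].

**(Existence and Uniqueness)** *Let $F(t,x)$ be locally bounded, measurable in $t$, and locally Lipschitz in $x$ uniformly on compact time intervals. Then $\dot x=F(t,x)$, $x(0)=x_0$, has at most one solution on each interval $[0,t_1]$, and has one if $F$ is bounded.*

## 3 Problem Formulation

The agents evolve according to

$$\dot x_i=f_i(x_i,\mathbf x_j)+v_i,\qquad x_i\in\mathbb R^n,\quad i\in\mathcal N, \tag{1}$$

where each $f_i$ is locally Lipschitz. Given bounds $V_i>0$, let $\mathcal U$ be the set of measurable inputs with $|v_i(t)|\le V_i$ for all $i$ and $t\ge0$.

**Assumption 1 (Forward Completeness)** *Every solution of (1) with input in $\mathcal U$ exists for all $t\ge0$.*

Fix an initial state $\mathbf X_0=(X_{10},\dots,X_{N0})$, a horizon $T$, and numbers $0<h<\tau<T$ with $T=\ell h$ for an integer $\ell$. The number $h$ is the time step.

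**Problem.** *Find conditions on the cells and on $h$ under which an agent can be steered in time $h$ into a single cell, whatever its position in its current cell and whatever its neighbors do. Determine which cells are reached in this way.*

## 4 Abstraction Domain and Control Laws

This section and Section 5.1 restate the construction of [1] in lighter notation.

### 4.1 Domains and Cells

Let $M_i>0$ bound $|f_i|$ on $[0,T]$ along all solutions from $\mathbf X_0$ with inputs in $\mathcal U$. Let $D_i$ be a bounded set containing the states of agent $i$ along these solutions on $[0,T-\tau]$. Such choices exist because, under Assumption 1, the set reachable from a point in bounded time is bounded [10, Proposition 5.1]. Put

$$c_i:=M_i+V_i,\qquad R_i^-:=D_i+B(c_i(\tau-h)),\qquad R_i:=D_i+B(c_i\tau).$$

The field $g_i:=\mathrm{sat}_{M_i}\circ f_i$ is locally Lipschitz and bounded by $M_i$. Choose $L_1(i),L_2(i)\ge0$ such that

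$$|g_i(x_i,\mathbf x_j)-g_i(y_i,\mathbf y_j)|\le L_1(i)|\mathbf x_j-\mathbf y_j|+L_2(i)|x_i-y_i| \tag{2}$$

whenever $x_\kappa,y_\kappa\in R_\kappa$ for all $\kappa\in\bar{\mathcal N}_i$.

Partition each $R_i$ into nonempty cells $S^i_l$, $l\in\mathcal I_i$. Choose a radius $\rho_i>0$ and reference points $p^i_l$ with $S^i_l\subset B(p^i_l;\rho_i)$.

A *cell configuration* of agent $i$ is a tuple of indices $\mathbf l_i=(l_\kappa)_{\kappa\in\bar{\mathcal N}_i}$. Once it is fixed, we write $S_\kappa:=S^\kappa_{l_\kappa}$, $p_\kappa:=p^\kappa_{l_\kappa}$, and $\mathbf p:=(p_\kappa)_{\kappa\in\mathcal N_i}$. We call it *admissible* if $S_\kappa\subset R_\kappa^-$ for every $\kappa\in\bar{\mathcal N}_i$. In that case the triangle inequality gives

$$S_\kappa+B(c_\kappa h)\subset R_\kappa,\qquad \kappa\in\bar{\mathcal N}_i. \tag{3}$$

### 4.2 Transition Controllers

Following [1], which credits the idea to [11], the neighbors are modeled as disturbances:

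$$\dot z=g_i(z,\mathbf d(t))+v_i,\qquad z(0)=x_0\in S_i. \tag{4}$$

A disturbance $\mathbf d=(d_\kappa)_{\kappa\in\mathcal N_i}$ is *admissible* if it is continuous and

$$d_\kappa(t)\in S_\kappa+B(c_\kappa t),\qquad t\in[0,h],\quad \kappa\in\mathcal N_i. \tag{5}$$

Admissible disturbances exist, since each $d_\kappa$ may be a constant in $S_\kappa$.

The reference trajectory $\chi_i$ is the solution of $\dot\chi_i=g_i(\chi_i,\mathbf p)$, $\chi_i(0)=p_i$. Fix $\lambda_i\in[0,1)$, and put $r_i:=\lambda_ihV_i$ and $W_i:=B(V_i)$. For parameters $x_0\in S_i$ and $w\in W_i$, the controller of [1] is

$$
\begin{aligned}
k&:=\mathrm{sat}_{V_i}\circ\bar k,\\
\bar k(t,x_i,\mathbf x_j)&:=g_i(\chi_i(t),\mathbf p)-g_i(x_i,\mathbf x_j)+\lambda_iw+\frac{p_i-x_0}{h}.
\end{aligned}\tag{6}
$$

## 5 Well-Posed Abstractions

### 5.1 Discrete Models of the Agents

A *feedback law* for agent $i$ is a family of maps $k(t,x_i,\mathbf x_j)$, indexed by $(x_0,w)\in S_i\times W_i$, with values in $B(V_i)$ and with the regularity stated in Section 2. Formula (6) defines such a law.

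**Definition 1 (Transition Requirement)** *Fix an admissible configuration of agent $i$. A feedback law $k$, a vector $w\in W_i$, and an index $l\in\mathcal I_i$ satisfy (TR) if, for every $x_0\in S_i$ and every admissible disturbance, the solution of (4) with $v_i=k(t,z,\mathbf d(t))$ satisfies $z(h)\in S^i_l$.*

**Definition 2 (Well-Posedness and Successors)** *The discretization is well posed if, for each agent and each of its admissible configurations, some $k,w,l$ satisfy (TR). Once a law $k$ has been selected for an admissible configuration $\mathbf l_i$, its successor set is*

$$\overline{\mathrm{Post}}_i(\mathbf l_i):=\{l\in\mathcal I_i:\ k,w,l\text{ satisfy (TR) for some }w\in W_i\}.$$

*Other configurations have no successors.*

In the transition system of [1], the transition to a successor $l$ is labeled by $\mathbf l_i$ and the set of all $w$ that realize it. Since the cells are disjoint, this system is deterministic.

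### 5.2 Sufficient Conditions on the Discretization

Choose $\mu_{\kappa i}\ge0$ with $\rho_\kappa\le\mu_{\kappa i}\rho_i$ for all $\kappa\in\mathcal N_i$, and set

$$\mu_i:=\Big(\sum_{\kappa\in\mathcal N_i}\mu_{\kappa i}^2\Big)^{1/2},\qquad C_i:=\Big(\sum_{\kappa\in\mathcal N_i}c_\kappa^2\Big)^{1/2}.$$

**Theorem 1 (Well-Posedness and Exact Successors)** *In the setting above, suppose that every agent $i$ satisfies*

$$\frac{\rho_i+r_i}{h}+L_1(i)\mu_i\rho_i+\max\big\{L_2(i)\rho_i,\ L_1(i)C_ih+L_2(i)r_i\big\}\le V_i. \tag{7}$$

*Then the discretization is well posed. More precisely, with the controller (6), every admissible configuration $\mathbf l_i$ satisfies*

$$B(\chi_i(h);r_i)\subset R_i, \tag{8}$$

$$\overline{\mathrm{Post}}_i(\mathbf l_i)=\{l\in\mathcal I_i:\ S^i_l\cap B(\chi_i(h);r_i)\ne\emptyset\}\ne\emptyset. \tag{9}$$

**Proof.** Fix an agent and an admissible configuration, and drop the index $i$. Take $x_0\in S$, $w\in W$, and an admissible disturbance $\mathbf d$. Put $a:=x_0-p$ and $b:=\lambda hw$, so that $|a|\le\rho$ and $|b|\le r$. For $t\in[0,h]$ and $\theta:=t/h$, *define*

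$$z(t):=\chi(t)+(1-\theta)a+\theta b.$$

We verify that this curve solves (4) under the saturated law (6).

By (7), $\rho_\kappa+r_\kappa\le V_\kappa h$ for every agent $\kappa$. Since $|\chi(t)-p|\le Mh$, both

$$\chi(t)-x_0=(\chi(t)-p)-a\quad\text{and}\quad z(t)-x_0=(\chi(t)-p)+\theta(b-a)$$

have norm at most $Mh+\rho+r\le ch$. Thus $\chi(t),z(t)\in R$ by (3). For each neighbor, $\rho_\kappa\le c_\kappa h$ and (5) likewise give $p_\kappa,d_\kappa(t)\in R_\kappa$. Hence (2) applies at all these points.

By (5), $|d_\kappa(t)-p_\kappa|\le\mu_{\kappa i}\rho+c_\kappa t$. The Euclidean triangle inequality then gives $|\mathbf d(t)-\mathbf p|\le\mu\rho+\theta Ch$, and so

$$|\bar k(t,z(t),\mathbf d(t))|\le L_1(\mu\rho+\theta Ch)+L_2\big((1-\theta)\rho+\theta r\big)+\frac{\rho+r}{h}\le V.$$

The last inequality holds because the middle expression is affine in $\theta$, and (7) bounds its values at $\theta=0$ and $\theta=1$. Therefore $k=\bar k$ along the curve, and

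$$g(z,\mathbf d)+k(t,z,\mathbf d)=g(\chi,\mathbf p)+\frac{b-a}{h}=\dot z,\qquad z(0)=x_0.$$

By uniqueness, $z$ is the closed-loop solution.

Its endpoint $z(h)=\chi(h)+\lambda hw$ lies in $R$ and depends on neither $x_0$ nor $\mathbf d$. Thus $k,w,l$ satisfy (TR) exactly when cell $l$ contains this point. As $w$ ranges over $W$, the point ranges over $B(\chi(h);r)$. Since the cells cover $R$, this proves (8), (9), and well-posedness. ∎

**Remark 1 (Comparison with the Original Statement)** In the notation of [1],

$$h=\delta t,\quad V_i=v_{\max}(i),\quad 2\rho_i=d_{\max}(i),\quad \mu_i=\boldsymbol\mu(i),\quad C_i=\mathbf M(i),$$

while $R_i=\mathcal R_i([0,T])$ and $R_i^-=\mathcal R_i([0,T-\delta t])$. With the index $i$ dropped, the diameter hypothesis there reads

$$2\rho<\min\left\{\frac{2(1-\lambda)Vh}{1+(L_1\mu+L_2)h},\ \frac{2(1-\lambda)Vh-2(L_1C+L_2\lambda V)h^2}{1+L_1\mu h}\right\}.$$

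Clearing denominators and substituting $r=\lambda hV$ turns this into (7) with strict inequality. Theorem 1 therefore contains the theorem of [1]. The additional conditions there, on the time step and on products of the $\mu_{\kappa i}$ along cycles, concern the feasibility of choosing the diameters and are not needed separately.

The proof above does not divide by $\lambda_i$, so it includes $\lambda_i=0$. It also does not require $p_i\in R_i^-$, which the proof in [1] uses.

## 6 Correctness of the Composition

The next statement is the path correctness result of [1, Section 6.1]. Solving the closed loop first with the bounded fields $g_i$ avoids any discussion of maximal intervals of existence.

**Proposition 1 (Realization of Discrete Paths)** *Under Assumption 1, consider a well-posed discretization with a feedback law selected for each admissible configuration. Let $m\le\ell$, and let the indices $l_i^q$, $0\le q\le m$, satisfy*

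$$X_{i0}\in S^i_{l_i^0},\qquad l_i^{q+1}\in\overline{\mathrm{Post}}_i\big((l^q_\kappa)_{\kappa\in\bar{\mathcal N}_i}\big)\quad(i\in\mathcal N,\ 0\le q<m).$$

*On each step, apply the selected laws with the clock reset, with $x_0$ the agent's current state, and with a vector $w$ realizing the transition. Then the solution of (1) from $\mathbf X_0$ exists on $[0,mh]$, is generated by an input in $\mathcal U$, and satisfies $x_i(qh)\in S^i_{l_i^q}$ for all $i$ and $0\le q\le m$.*

**Proof.** First apply this strategy to the network with each $f_i$ replaced by $g_i$. Its right-hand side is bounded, so its solution $\xi$ exists on $[0,mh]$, and $|\dot\xi_\kappa|\le c_\kappa$. If the agents start a step in the prescribed cells, their trajectories during that step therefore satisfy (5). By (TR), they finish in the next prescribed cells. Induction gives $\xi_i(qh)\in S^i_{l_i^q}$ for all $i$ and $q$.

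Let $u\in\mathcal U$ be the control signal so produced, extended by zero. Let $x$ solve (1) from $\mathbf X_0$ with the open-loop input $u$. By the choice of $M_i$, we have $f_i=g_i$ along $x$ on $[0,T]$. Thus $x$ and $\xi$ both solve $\dot y_i=g_i(y_i,\mathbf y_j)+u_i(t)$, $i\in\mathcal N$, from $\mathbf X_0$, and they coincide on $[0,mh]$. Hence $u$ agrees with the feedback evaluated along $x$, and $x=\xi$ is the unique closed-loop solution of (1). ∎

## 7 Example: Sharpness of the Bound

Take any positive $h,\rho,V,L_1,L_2,\mu,C$ and any $\lambda\in(0,1)$ that violate (7), where $r=\lambda hV$. We construct a system in which agent 1 has these constants and (9) fails.

Consider two scalar agents with $\mathcal N_1=\{2\}$, $\mathcal N_2=\emptyset$, and

$$f_1(x_1,x_2)=-L_2|x_1|-L_1|x_2|,\qquad f_2=0.$$

The system is forward complete, and (2) holds globally for $g_1$. Choose $M_2+V_2=C$ and $\rho_2=\mu\rho$. Choose the bound $M_1$ to be at least $L_2\max\{\rho,r\}+L_1(\mu\rho+Ch)$.

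With $D_1,D_2$ large enough, the cells $S_1=[-\rho,0]$ and $S_2=[0,\mu\rho]$ form an admissible configuration. Give both the reference point $0$, and let $[r,r+\rho]$ be another cell of agent 1. Then $\chi_1\equiv0$, so this last cell meets $B(\chi_1(h);r)$.

Let $y$ solve (4) under (6), with $x_0=-\rho$, the admissible disturbance $d(t)=\mu\rho+Ct$, and any $w\in[-V,V]$. Since $g_1\le0$, we have $\bar k=-g_1+\lambda w+\rho/h\ge-V$, and hence $k\le\bar k$. It follows that

$$\dot y=g_1+k\le\lambda w+\frac{\rho}{h}\le\frac{\rho+r}{h}.$$

Reaching $[r,r+\rho]$ at time $h$ requires equality throughout $[0,h]$. This means that $w=V$, that $y(t)=-\rho+(\rho+r)t/h$, and that $k=\bar k$ along $y$. On this curve $g_1=f_1$, so the larger of the values of $\bar k$ at $t=0$ and $t=h$ is exactly the left-hand side of (7). It exceeds $V$, contradicting $k=\bar k$. Thus the cell $[r,r+\rho]$ meets the ball but is not a successor.

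The example concerns formula (9) for the controller (6). It does not show that (7) is necessary for well-posedness.

## 8 Conclusions

The well-posedness theorem of [1] follows from one estimate along an explicit curve and uniqueness of solutions. Its two bounds on the cell diameter are that estimate at the beginning and at the end of a time step. For the given controller and constants, they can be made non-strict, but cannot be relaxed further while retaining the successor formula in general.
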